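# The Limits of Stationary Point Convergence for Evolutionary Pattern Search with Crossover

Claude

*Autonomous unpublished manuscript*

## Abstract

Hart proved that the best points of an evolutionary pattern search algorithm (EPSA) almost surely have a subsequence along which the gradient vanishes. We determine how sparse this subsequence can be for unconstrained EPSAs that never expand their step length. On a continuously differentiable function with a compact level set, almost surely at least order $\log T$ of the first $T$ best points are nearly stationary. An example shows that this is sharp up to an arbitrarily slowly growing factor.

The example uses at least three variables and three individuals, coordinate mutations, uniform or tournament selection, one-point or uniform crossover, and crowding. For each such EPSA we construct a $C^\infty$ function and an initial population for which, on an event of probability arbitrarily close to one, the best point *converges in probability to a nonstationary point*. The cause is crossover. Without it, the gradient tends to zero almost surely under every elitist replacement rule. If crossover can split the coordinates in only one way and selection is fair, the gradient tends to zero in probability.

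## 1 Introduction

This paper concerns evolutionary algorithms (EAs) for the problem

$$\min f(x) \quad\text{subject to}\quad x\in\mathbf R^n,$$

where $f$ has a continuous gradient $g$. An evolutionary pattern search algorithm (EPSA) mutates points by a finite set of offsets, scaled by a common step length. It contracts the step length once every offset has failed at the best point $x_t^*$. When the initial level set is compact, Hart [8] proved that

$$P\Big(\liminf_{t\to\infty}\|g(x_t^*)\|=0\Big)=1. \tag{1}$$

This guarantee allows any coordinate-wise crossover and any replacement rule that keeps a best point.

Hart notes that (1) leaves room for a positive limit superior. One might hope that large gradients are then rare. Whenever the best point has a large gradient, a good mutation is tried with probability bounded below, so the gradient might still vanish in probability, or on average. That is the guarantee needed by a user who stops after a fixed number of generations and reports the best point.

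We show that neither statement holds in general, and we identify the crossover operators responsible. A *cut* of a crossover operator is a split of the coordinates into two nonempty sets that it can take from different parents. For EPSAs that do not expand the step length, our results are as follows.

| Number of cuts | Behavior of the best point |
|---|---|
| None | The gradient tends to zero almost surely. |
| One, with fair selection | The gradient tends to zero in probability. |
| Any | Almost surely, at least order $\log T$ of the first $T$ best points are nearly stationary. |
| Two or more | The count can be as small as $\omega(T)\log T$, for any nondecreasing $\omega\to\infty$, and the best point can converge in probability to a nonstationary point. |

The last row is our main result. It uses at least three individuals, coordinate mutations, fair rank-based selection and crowding. It holds for a constructed $C^\infty$ function and initial population, on an event of probability at least $1-\alpha$ for any given $\alpha>0$. We also prove that $\alpha$ cannot be zero and that the function cannot be analytic.

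Section 2 reviews earlier work. Section 3 defines the algorithms and states the theorems. Section 4 constructs the example, Section 5 proves the positive results, and Section 6 discusses what remains open.

## 2 Background

Norms are Euclidean, and $e_i$ is the $i$th coordinate vector. We write $F_t=f(x_t^*)$ and $L=\{x\mid f(x)\le F_0\}$. Throughout, $f$ is continuously differentiable on $\mathbf R^n$ and $L$ is compact. Thus $F_t$ decreases to a finite limit $F_\infty$.

### 2.1 Pattern Search

Torczon [14] proved the deterministic analogue of (1). She obtained a full limit when the pattern is bounded, the step lengths tend to zero, and each move is as good as the best core step. Her argument charges a fixed decrease of $f$ to each visit to a large gradient. Lemma 5 below is a probabilistic version of that idea. Counting the iterations that have a good random direction is also standard; see Gratton et al. [6].

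The closest earlier work is by Audet [2], who constructed a deterministic pattern search with a nonstationary accumulation point. Like his examples, ours fits a function to a planned trajectory. However, the trial points of an EPSA cannot be prescribed, so our function must accommodate every offspring that crossover and mutation can produce. Our conclusion is also stronger: the nonstationary point attracts all but a nearly logarithmic number of generations. We know of no earlier example with this property for a method that satisfies (1).

Huang and Zhang [9] prove nonconvergence of probabilistic direct search when descent directions are sampled too rarely. There the liminf guarantee itself fails. In our example all of Hart's hypotheses hold.

### 2.2 Evolutionary Algorithms

Rudolph [12] showed that self-adaptation can prevent convergence to a global optimum. Clevenger and Hart [3] showed that the choice of search directions can give filter-based EPSAs nonstationary limit points on constrained problems. Richter, Wright and Paxton [11] gave discrete problems on which crossover increases the running time. We show that crossover can also change whether the gradient converges on a smooth unconstrained problem.

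Our example uses *crowding*, a standard way to preserve diversity that originates with De Jong [4]. We use the nearest-neighbor form, as in Harik [7] and Thomsen [13].

## 3 Evolutionary Pattern Search

### 3.1 Definitions

Fix a positive basis $S\subset\mathbf Z^n$, rational numbers $\Delta_0>0$ and $\theta\in(0,1)$, and probabilities $\chi\in[0,1)$ and $\mu\in(0,1]$. The population $X_t$ has $N$ members. We call its best point $x_t^*$ the *leader*. Figure 1 describes one generation, and initially no offset is marked.

> 1. Select a list of $N$ parents from $X_t$.
> 2. Form $N$ points independently. With probability $\chi$, cross two parents drawn uniformly and independently from the list. Otherwise copy one uniformly drawn parent.
> 3. Independently with probability $\mu$, add $\Delta_t s$ to each point, with $s$ uniform in $S$. If that point was $x_t^*$, mark $s$. The $N$ resulting points are the offspring.
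> 4. Choose $X_{t+1}$ from $X_t$ and the offspring, keeping a best point.
> 5. If an offspring is strictly better than $x_t^*$, make a best member of $X_{t+1}$ the leader and erase the marks. Otherwise keep the leader, and if all offsets are marked, multiply the step length by $\theta$ and erase the marks.

**Figure 1: One generation of an EPSA**

This is Hart's algorithm with expansion factor one. His pseudo-code leaves ties unspecified. We keep the leader in the population until it is strictly improved, as pattern search does.

Crossover draws a *mask* $A\subseteq\{1,\dots,n\}$ from a fixed distribution. It takes the coordinates in $A$ from one parent and the rest from the other. If $\chi>0$, each nonempty proper mask of positive probability defines a *cut* $\{A,A^c\}$. One-point crossover has $n-1$ cuts, and uniform crossover has $2^{n-1}-1$. Let $R(X)$ be the set of points that Step 2 can form from members of $X$.

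Following Hart, we always assume that, given the past, the leader is selected with probability at least a constant $\pi>0$. Some results use the following further properties.

- Selection is *fair* if, given the past, any two members are both selected with probability at least $\pi$.
- Selection is *rank-based* if the conditional distribution of the selected positions depends only on the order relations among the members' values.
- Replacement is by *crowding* if each offspring is assigned to a nearest member of $X_t$, and each member is replaced by its best assigned offspring whenever that offspring is strictly better.

Uniform selection and tournament selection, both with replacement, are fair and rank-based.

### 3.2 Convergence Analysis

Let $C_T(\epsilon)$ be the number of generations $t<T$ with $\|g(x_t^*)\|<\epsilon$. Equation (1) says exactly that almost surely $C_T(\epsilon)\to\infty$ for every $\epsilon>0$. Our main result is the following example.

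**Theorem 1** *Let $n\ge3$ and $N\ge3$. Consider an EPSA in Figure 1 with $S=\{\pm e_1,\dots,\pm e_n\}$, fair rank-based selection, at least two cuts, and crowding. Let $0<\alpha<1$, and let $\omega$ be positive, nondecreasing and unbounded. Then there are a $C^\infty$ function $f$, a rational initial population with $L$ compact, and an event $E$ with $P(E)\ge1-\alpha$ such that:*

*(a) There is a random point $\bar x$, constant if $n=3$, with $\|g(\bar x)\|=1$ on $E$ and*
$$\lim_{t\to\infty}P\big(\|x_t^*-\bar x\|>r \,\big|\, E\big)=0\quad\text{for every }r>0.$$

*(b) On $E$, we have $C_T(1/2)\le\omega(T)\log T$ for all large $T$.*

The next theorem shows that the logarithm cannot be lowered and that $\alpha$ cannot be zero.

**Theorem 2** *For every EPSA in Figure 1 and every $\epsilon>0$:*

*(a) Almost surely $C_T(\epsilon)\ge\log_{1/\theta}T-O(1)$, where the constant depends on the run.*

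*(b) $P(\limsup_t\|g(x_t^*)\|>\epsilon)<1$.*

The last theorem shows that the example needs two cuts and a nonanalytic function. It allows every replacement rule and every positive basis.

**Theorem 3** *For every EPSA in Figure 1:*

*(a) If there is no cut, then $g(x_t^*)\to0$ almost surely.*

*(b) Suppose that selection is fair. If there is one cut, or if $N\le2$ and crossover is uniform, then $g(x_t^*)\to0$ in probability.*

*(c) If $f$ is real analytic, then $g(x_t^*)\to0$ almost surely.*

In particular, for the EPSAs in Figure 1 with uniform crossover and fair selection, convergence of the gradient in probability is guaranteed exactly when $\min\{n,N\}\le2$.

All three proofs use the following lemma. Part (c) is a case of Hart's Theorem 4.

**Lemma 1** *There is a constant $\nu>0$, independent of $f$, for which the following hold.*

*(a) Given the past and any $s\in S$, with probability at least $\nu$ every offspring is a copy of the leader mutated by $s$. If selection is fair and $y\in R(X_t)$, then with probability at least $\nu$ every offspring equals $y+\Delta_ts$.*

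*(b) If $f(x_t^*+\Delta_ts)<F_t$ for some $s\in S$, then generation $t$ does not contract the step length.*

*(c) Almost surely $\Delta_t\to0$.*

**Proof.** In (a), the required parents are selected with probability at least $\pi$. A bounded number of further choices must then take specified values, each with probability bounded below.

In (b), marks are erased whenever the leader or the step length changes. Hence $s$ cannot be marked without producing an improvement.

For (c), suppose that the step length is eventually a constant $\Delta$. All later points lie in finitely many translates of $\Delta\mathbf Z^n$, which meet $L$ in a finite set. So the leader is eventually fixed. By (a), all offsets are then marked almost surely, which forces another contraction. ∎

## 4 Convergence to a Nonstationary Point

### 4.1 Overview

Write $(a,b,z)$ for the first three coordinates, and call $z$ the *height*. The population consists of the leader and of *donors* that never move. Each donor has $(a,b)=(0,1)$ or $(a,b)=(1,0)$. One crossover can therefore set either $a$ or $b$ to zero, but not both.

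The function is flat near the origin and close to $z$ near $(1,0,0)$. The run passes through infinitely many stages, each with three parts.

1. Near the origin, the leader follows a short path that forces many contractions. It ends with $b$ small but nonzero.
2. Crossover sets $a=1$. The leader slides down the slope for a very long time, because its step length is now tiny. Points with $a=b=0$ are better, but they are two crossovers away, and neither intermediate point is accepted.
3. Near the bottom, setting $b=0$ becomes an improvement. Crossover then sets $a=0$, and the next stage begins.

### 4.2 Definitions

**The Scales** Choose an integer $c$ such that $\kappa=c\theta/(1-\theta)\ge2$. Let $q$ be the denominator of $\theta$. Choose nondecreasing integers $r_k\to\infty$ with $8\le r_k\le k+8$ and $r_k=o(\omega(k))$. For a large integer $j_0$ and $k\ge0$, define

$$j_{k+1}=r_kj_k,\qquad \delta_k=\theta^{j_k},\qquad \rho_k=q^{-j_{k+1}},\qquad \gamma_k=\delta_{k+1}^{1/4},$$

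$$M_k=\lceil\delta_{k+1}^{-1/2}\rceil,\qquad w_k=\sum_{l\ge k}M_l\delta_{l+1}.$$

When $k$ is fixed, we write $j,j',\delta,\delta'$ for $j_k,j_{k+1},\delta_k,\delta_{k+1}$. We have $\delta'\le\delta^8$, $j'\le j^2$ and $w_k\le3\sqrt{\delta'}$. Every size comparison below follows from these relations, uniformly in $k$, once $j_0$ is large.

For an integer $u$, *level* $u$ of stage $k$ is the height

$$z_k(u)=w_{k+1}+(\kappa+u)\delta'.$$

In particular, $z_k(M_k)=w_k+\kappa\delta'$. Put

$$d_k(z)=\delta'+\gamma_k\big(z-z_k(3j')\big),\qquad h_k=w_k-d_k(w_k).$$

Since $d_k(w_k)=\delta'\big(1+\gamma_k(M_k-\kappa-3j')\big)$ and $\gamma_kM_k\ge(\delta')^{-1/4}$, we have

$$0<h_k\le w_k-2j'\delta'. \tag{2}$$

We also have $\gamma_kj'<1/2$, $M_k\ge12j'$ and $j'\ge\kappa$.

**The Paths** Path $k$ starts at $(0,0,w_k+(\kappa+3j)\delta)$. It has *legs* numbered $i=j,\dots,j'$, and leg $i$ uses steps of length $\theta^i$.

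- Leg $j$ takes $3j$ steps along $-e_3$, then two along $e_1$, then two along $e_2$.
- For $j<i<j'$, leg $i$ takes one step along $e_1$ and then $c$ steps along $-e_3$.
- Leg $j'$ takes one step along $e_1$ and then $c+2j'$ steps along $-e_3$.

Each leg includes both of its endpoints. For $i<j'$, the end of leg $i$ is the *corner* $Q_i$. Its height is $w_k+\kappa\theta^i$, because $\kappa/\theta-c=\kappa$. The last leg descends from level $M_k+c$ to level $M_k-2j'$.

The *entry points* of stage $k$ are the points of path $k$ with $a=b=0$, together with their translates by $\pm\delta e_1$ and $\pm\delta e_2$.

List the points of the path in order as $p_{k,1},\dots,p_{k,\ell_k}$. They are distinct, and $\ell_k=O(j')$, so $\ell_k\le1/\rho_k$. They lie in the lattice

$$\Lambda_k=(0,0,w_k+\kappa\delta)+\rho_k\mathbf Z^3,$$

and their norms are between $2\delta$ and $\sqrt\delta/2$. Let $B_k=\{x\in\mathbf R^3\mid\delta_k\le\|x\|\le\sqrt{\delta_k}\}$. These shells are disjoint, and $\sqrt{\delta_{k+1}}\le\delta_k/4$.

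**The Objective Function** Let $\phi:\mathbf R\to[0,1]$ be a $C^\infty$ function that equals one on $[-\frac14,\frac14]$ and zero outside $(-\frac12,\frac12)$. On $\mathbf R^3$, define

$$f_0(x)=\sum_k(h_k-h_{k+1})\Big(1-\phi\Big(\frac{\|x\|}{\delta_k}\Big)\Big)-\sum_k\sum_{m=1}^{\ell_k}m\,\rho_k^{r_k}\,\phi\Big(\frac{\|x-p_{k,m}\|}{\rho_k}\Big),$$

$$f_1(a,b,z)=z-\sum_k\phi\Big(\frac b{\delta_k}-2\Big)d_k(z).$$

Regard both as functions on $\mathbf R^n$ that ignore the other coordinates. With $\Phi(x)=\prod_{i=1}^n\phi(x_i)$, set

$$f(x)=1+\Phi(x)\big(f_0(x)-1\big)+\Phi(x-e_1)\big(f_1(x)-1\big).$$

Thus $f=f_0$ on the cube of half-width $1/4$ about the origin, and $f=f_1$ on the same cube about $e_1$. Also, $f=1$ whenever $b\ge1/2$ or $z\ge1/2$.

**The Population** The initial leader $x_0^*$ is $p_{0,1}$, padded with zeros. One donor is $x_0^*+e_1+10n\,e_3$. The other $N-2$ donors equal $x_0^*+e_2+10n\,e_3$. All donors have value one. Since $F_0<1$ and $f-1$ has compact support, $L$ is compact.

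We take $\Delta_0=\delta_0$. This loses no generality. With $\lambda=\Delta_0/\delta_0$, the function $\lambda f(x_0^*+x/\lambda)$ gives a rescaled run with the same gradients, the prescribed initial step length and a rational initial population.

The following lemma collects the properties of $f$ that we need.

**Lemma 2** *The function $f$ is $C^\infty$, and $\nabla f_1=e_3$ wherever $b=0$. For each $k$:*

*(a) On $\Lambda_k\cap B_k$, the function $f_0$ equals $h_k-m\rho_k^{r_k}$ at $p_{k,m}$ and $h_k$ elsewhere. All these values exceed $h_k-\delta'/2$.*

*(b) If $|b-2\delta|\le\delta/4$, then $f_1=z-d_k(z)$. If $b\in\{0,\pm\delta'\}$, then $f_1=z$.*

*(c) If $|b|\le3\delta$ and $w_k<z\le1/4$, then $f_1>h_k$.*

**Proof.** On a bounded set, the derivatives of order $s$ of the $k$th terms of the three series are

$$O(\delta_k^{r_k/2-s}),\qquad O(\rho_k^{r_k-1-s}),\qquad O(\delta_k^{r_k/4-s}).$$

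The middle bound uses the fact that at most one bump of path $k$ is nonzero at any point. Since $r_k\to\infty$, the series converge with all their derivatives. Each term of the series in $f_1$ vanishes near $b=0$, which gives the gradient there.

On $B_k$, the first series in $f_0$ equals $\sum_{l\ge k}(h_l-h_{l+1})=h_k$. The bumps of path $k$ are supported in $B_k$, and each vanishes on $\Lambda_k$ except at its center. Finally, $\ell_k\rho_k^{r_k}\le(\delta')^7$. This proves (a).

Term $l$ of the series in $f_1$ vanishes unless $1.5\delta_l<b<2.5\delta_l$. These intervals are disjoint and avoid $\{0,\pm\delta'\}$, which proves (b).

In (c), at most one term is nonzero, and its index is $l\ge k$. For $l>k$ we have $d_l(z)\le\delta_{l+1}+\gamma_l\le\delta'\le d_k(z)$. Hence $f_1\ge z-d_k(z)>w_k-d_k(w_k)=h_k$. ∎

### 4.3 The Moves in One Stage

**The Offspring** Two distinct cuts divide the coordinates into at least three nonempty cells. After relabeling coordinates, one cut therefore separates $a$ from $b$ and $z$, and the other separates $b$ from $a$ and $z$. So among the first three coordinates, crossover can replace just $a$, or just $b$, by the value held by any donor.

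The leader will stay within $1/8$ of the origin or of $e_1$ in every coordinate. An offspring that inherits a donor's height is then nearest to a donor. It has value one, so it is rejected. An offspring that inherits the leader's height is nearest to the leader. Thus the donors never change, and the leader is replaced exactly when an offspring improves on it.

Offspring that inherit $b=1$ also have value one. If the leader is $(a,b,z)$, every remaining offspring comes, by at most one mutation, from a point of height $z$ whose first two coordinates are one of the pairs

$$(a,b),\quad(0,b),\quad(a,0),\quad(1,b),\quad(1,0). \tag{3}$$

We suppress coordinates $4,\dots,n$ for now. They do not affect $f$ inside the two cubes, and Section 4.4 verifies that they remain small.

**The States** Stage $k$ has three kinds of state.

- In a *path state* of index $i$, the step length is $\theta^i$ and the leader is on leg $i$. For $i=j$ we also allow all entry points.
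- In a *slide state*, the step length is $\delta'$ and the leader is $(a,b,z_k(u))$, with $|a-1|\le\delta'$, $|b-2\delta|\le\delta'$ and value below $h_k$.
- In an *exit state*, the step length is $\delta'$ and the leader is $(a,0,z_k(u))$, with $|a-1|\le\delta'$.

A *miss* occurs if the leader reaches the last point of the path, a slide state at level $2j'-1$, or an exit state at level $j'-1$. The next two lemmas list every possible move before the first miss.

**Lemma 3** *Consider a path state of index $i$ that is not a miss.*

*(a) Every improving offspring is a point of leg $i$, or else $i=j'$ and it gives a slide state with level in $[M_k-2j',M_k+c+1]$.*

*(b) If $i<j'$ and the leader is $Q_i$, no offspring improves. Otherwise some mutation of the leader improves.*

*(c) If $i=j'$ and the level is at most $M_k-j'$, the next state is a slide state with probability at least $\nu$.*

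**Proof.** Let $x$ be the leader. Consider an offspring of one of the first three types in (3). If $i=j$, its height is at least $\delta$. If $i>j$, then $a,b\ge2\delta$ at $x$, so one of the offspring's first two coordinates is at least $\delta$. In both cases it lies in $\Lambda_k\cap B_k$. By Lemma 2(a), it improves exactly when it is a later path point. Here every path point counts as later than an entry point off the path.

We claim that for $i<j'$ it cannot be later than $Q_i$. Path points later than $Q_i$ have $b=2\delta$, and their first coordinate exceeds both $2\delta$ and that of $x$. So the offspring would have to be $x+\theta^ie_1$, whose height is at least that of $Q_i$. The only such point later than $Q_i$ is $Q_i+\theta^{i+1}e_1$. Equality is impossible, because $x-Q_i\in\theta^i\mathbf Z^3$.

Now consider types $(1,b)$ and $(1,0)$. If $i<j'$, the offspring has $|b|\le3\delta$ and height at least $w_k+(\kappa-1)\theta^i$. By Lemma 2(c), it does not improve. If $i=j'$, an offspring of type $(1,0)$ has value equal to its height. This is at least $z_k(M_k-2j')$, which is at least $h_k$ by (2), so it does not improve either. An improving offspring of type $(1,b)$ gives a slide state in the stated range. This proves (a) and the first claim of (b).

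In the remaining cases of (b), the next step of the path improves. From an entry point off the path, the step back onto the path improves.

For (c), crossover followed by the mutation $-e_3$ can produce $(1,2\delta,z-\delta')$. Its height is at most $w_k-\delta'$, so its value is at most $h_k-(1-\gamma_k)\delta'$. This is below every value on the path. Lemma 1(a) gives the probability. ∎

**Lemma 4** *Consider a slide or exit state at level $u$, reached before any miss. The mutation $-e_3$ of the leader improves. Moreover:*

*(a) In a slide state with $u\ge3j'$, an offspring improves exactly when it has type $(a,b)$ or $(1,b)$ and is mutated by $-e_3$. It gives a slide state at level $u-1$.*

*(b) In a slide state with $2j'\le u<3j'$, every improving offspring gives a slide or exit state at level $u-1$. The next state is an exit state with probability at least $\nu$.*

*(c) In an exit state with $j'\le u<3j'$, every improving offspring gives an exit state at level $u-1$ or is an entry point of stage $k+1$. The next leader is such an entry point with probability at least $\nu$.*

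**Proof.** In a slide state, the leader has value $z-d_k(z)$. By Lemma 2(b), the same increasing function of height gives the values of types $(a,b)$ and $(1,b)$. These offspring improve exactly when they are mutated by $-e_3$.

An offspring of type $(0,b)$ lies in $\Lambda_k\cap B_k$. It is off the path, since path points with $b>0$ have $a\ge2\delta$. Its value is $h_k$, so it does not improve.

An offspring of type $(a,0)$ or $(1,0)$ has value equal to its height, which is $z$ or $z\pm\delta'$. Now

$$d_k(z)=\delta'\big(1+\gamma_k(u-3j')\big).$$

For $u\ge3j'$ this is at least $\delta'$, so the offspring does not improve. For $2j'\le u<3j'$ it lies in $(0,\delta')$, so the offspring improves exactly when it is mutated by $-e_3$. With Lemma 1(a), this proves (a) and (b).

In an exit state, the types in (3) reduce to $(a,0)$, $(1,0)$ and $(0,0)$. Offspring of the first two types have value equal to their height. Those of type $(0,0)$ are entry points of stage $k+1$, by the definition of $z_k(u)$. Their values are at most $h_{k+1}<w_{k+1}<z$, so they improve. With Lemma 1(a), this proves (c). ∎

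By Lemma 1(b), the step length contracts only in a path state of index $i$ whose leader is $Q_i$. The result is a path state of index $i+1$. Until a miss, the run therefore passes through the path, slide and exit states of stages $0,1,2,\dots$ in that order.

### 4.4 Proof of Theorem 1

The *long slide* of stage $k$ is the period in slide states during which the level falls from $M_k-3j'$ to $3j'$. *Transit* $k$ is the period between long slides $k-1$ and $k$, and transit $0$ starts at $t=0$.

**The Event $E$** Before each kind of miss, the leader spends at least one generation at each of $j'$ levels covered by Lemma 3(c), Lemma 4(b) or Lemma 4(c), respectively. The probability that the first miss occurs in stage $k$ is therefore at most $3(1-\nu)^{j'}$.

Call a generation *productive* if it improves the leader, or marks a new offset at $Q_i$ while the step length is $\theta^i$. Before a miss, each generation is productive with conditional probability at least $\nu$. Transit $k$ contains at most

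- $2j+3$ improvements up to the entry into stage $k$,
- $\ell_k$ improvements along the path,
- $2nj'$ new marks at corners, and
- $3j'+c+2$ further improvements before the long slide.

So it has at most $Kj'$ productive generations, where $K$ depends only on $n$ and $c$. Put $m_k=\lceil2Kj_{k+1}/\nu\rceil$. By Chernoff's bound, the probability that transit $k$ lasts more than $m_k$ generations with no miss is at most $e^{-Kj'/4}$.

Let $E$ be the event that no miss occurs, each transit $k$ lasts at most $m_k$ generations, and each long slide ends. A long slide that begins ends almost surely. Hence

$$P(E^c)\le\sum_{k\ge1}\Big(3(1-\nu)^{j_k}+e^{-Kj_k/4}\Big)\le\alpha$$

for large $j_0$.

We can now check the suppressed coordinates. Crossover either keeps such a coordinate of the leader or resets it to zero. Accepted mutations change it only during transits, by a total of at most $\sum_kKj_{k+1}\delta_k<1/8$. It therefore stays within $1/8$ of zero until a miss, as required. On $E$ it converges: to zero if it is reset infinitely often, and otherwise because its changes are summable. Let $\bar x$ consist of $(1,0,0)$ followed by these limits. By Lemma 2, $g(\bar x)=e_3$.

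**Part (b)** During long slide $k$, the gradient at the leader is $(1-\gamma_k)e_3$. So only transits contribute to $C_T(1/2)$.

Suppose that $E$ holds and that $T$ lies in transit $k$ or long slide $k$, with $k\ge1$. Long slide $k-1$ took at least $M_{k-1}/2\ge\theta^{-j_k/2}/2$ generations. Thus $j_k=O(\log T)$, and clearly $k\le T$. It follows that

$$C_T(1/2)\le\sum_{l\le k}m_l=O(j_{k+1})=O(r_T\log T)=o\big(\omega(T)\log T\big).$$

**Part (a)** During long slide $k$, the first three coordinates of the leader are within $4\delta_k$ of $(1,0,0)$. It suffices to prove that

$$\sum_kP(E\text{ holds and }t\text{ lies in transit }k)\to0\qquad(t\to\infty). \tag{4}$$

We show that the random duration of a long slide spreads out the starting time of the next transit.

The ranking of the population never changes, and selection is rank-based. By Lemma 4(a), the same choices of parents, mask and offset give an improvement throughout every long slide. Each of its generations therefore lowers the level by one with a fixed conditional probability $p>0$. Also $p<1$, since all offspring may be mutated by $+e_3$.

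Given the history up to its start, the duration $Y_k$ of long slide $k$ is thus a sum of $M_k-6j_{k+1}\ge M_k/2$ independent geometric variables. The characteristic function $\psi$ of one such variable satisfies

$$|\psi(s)|^2=\frac{p^2}{p^2+2(1-p)(1-\cos s)}\le e^{-c_ps^2}$$

on the period centered at zero, for some $c_p>0$. Fourier inversion shows that $Y_k$ takes any given value with conditional probability $O(M_k^{-1/2})$.

If $E$ holds and $t$ lies in transit $k+1$, then long slide $k$ ended in $[t-m_{k+1},t]$. Given its starting time, this leaves at most $m_{k+1}+1$ values for $Y_k$. Term $k+1$ of (4) is therefore

$$O\big(m_{k+1}M_k^{-1/2}\big)=O\big(j_{k+1}^2\,\theta^{j_{k+1}/4}\big),$$

uniformly in $t$. These bounds are summable. Each term of (4) also tends to zero, because each transit ends at a finite time on $E$. Dominated convergence proves (4). ∎

## 5 Proof of Theorems 2 and 3

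Let $\sigma=n\max_{s\in S}\|s\|$, and let $s(x)\in S$ minimize $g(x)^Ts$. Since $S$ is a positive basis, there is $\zeta\in(0,\sigma]$ such that $g(x)^Ts(x)\le-\zeta\|g(x)\|$ for all $x$. The gradient is uniformly continuous near $L$. So for each $\epsilon>0$ there is $\bar\Delta(\epsilon)>0$ such that

$$f\big(x+\Delta s(x)\big)\le f(x)-\tfrac12\zeta\Delta\|g(x)\| \tag{5}$$

whenever $x\in L$, $\|g(x)\|\ge\epsilon$ and $\Delta\le\bar\Delta(\epsilon)$.

Call generation $t$ *lucky* if every offspring equals $x_t^*+\Delta_ts(x_t^*)$. By Lemma 1(a), each generation is lucky with conditional probability at least $\nu$.

**Proof of Theorem 2.** (a) Summing the expected decreases from (5) over lucky generations gives

$$\frac{\nu\zeta\epsilon}2\,\mathbf E\sum_t\Delta_t\,\mathbf 1\{\|g(x_t^*)\|\ge\epsilon,\ \Delta_t\le\bar\Delta(\epsilon)\}\le F_0-\min_L f.$$

Since $\Delta_t\to0$, the sum $W=\sum_t\Delta_t\mathbf 1\{\|g(x_t^*)\|\ge\epsilon\}$ is almost surely finite.

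If $C_T(\epsilon)\ge T/2$, there is nothing to prove. Otherwise $\Delta_T\le2W/T$, because the step lengths do not increase. Then at least $\log_{1/\theta}T-O(1)$ contractions precede generation $T$. All but a bounded number of them have $\Delta_t\le\bar\Delta(\epsilon)$. By (5) and Lemma 1(b), each of those has $\|g(x_t^*)\|<\epsilon$.

(b) Choose $r>0$ such that $\|g(x)-g(y)\|\le\epsilon/2$ whenever $x\in L$ and $\|x-y\|\le r$. Suppose that $\|g(x_t^*)\|\ge\epsilon$ and $\Delta_t\le\min\{\bar\Delta(\epsilon/2),r/\sigma\}$. With positive probability, the next $\lfloor r/(\sigma\Delta_t)\rfloor$ generations are all lucky. The leader then stays within $r$ of $x_t^*$, and by (5) its value falls by at least $\beta=\zeta\epsilon r/(8\sigma)$.

Let $F_*$ be the essential infimum of $F_\infty$. If the limit superior exceeded $\epsilon$ almost surely, then for some $t$ these conditions would hold together with $F_t<F_*+\beta$, with positive probability. This gives $P(F_\infty<F_*)>0$, a contradiction. ∎

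The crossover operators in parts (a) and (b) of Theorem 3 share a property. The coordinates split into blocks such that $R(X)$ is the product of the projections of $X$ onto the blocks. There is one block with no cut, two with one cut, and $n$ for uniform crossover with $N\le2$. Each block of a member of $X_{t+1}$ differs from a block of a member of $X_t$ by at most one mutation. Hence

$$\text{every point of }R(X_{t+i})\text{ is within }i\sigma\Delta_t\text{ of }R(X_t). \tag{6}$$

This is the property that fails in Section 4. Define the *lag* of the leader by

$$D_t=\Big(F_t-\min_{y\in R(X_t)}f(y)\Big)\Big/\Delta_t\ \ge0.$$

The next lemma rests on the fact that a leader with a large gradient and a bounded lag can outrun all competitors with small gradients.

**Lemma 5** *Suppose that (6) holds, and let $\epsilon,H>0$. Almost surely, only finitely many $t$ satisfy both $\|g(x_t^*)\|\ge\epsilon$ and $D_t\le H$.*

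**Proof.** Put $\eta=\zeta\nu/(24\sigma)$ and $\epsilon_0=\eta^{N^n+1}\epsilon$. Choose $r>0$ such that $\|g(x)-g(y)\|\le\epsilon_0$ whenever $x\in L$ and $\|x-y\|\le r$. Fix an integer $i_0>8H/(\zeta\epsilon_0)$.

Consider a time $t$ that satisfies both conditions, and write $\Delta=\Delta_t$. By Lemma 1(c), we may assume that $\Delta\le\bar\Delta(\epsilon_0)$ and that $J=\lfloor r/(\sigma\Delta)\rfloor\ge i_0$.

The set $R(X_t)$ has at most $N^n$ points. So for some $\epsilon'=\eta^l\epsilon$ with $0\le l\le N^n$, none of them has gradient norm in $[\eta\epsilon',\epsilon')$. Note that $\epsilon_0\le\eta\epsilon'$.

Let $V$ be the event that the next $i_0$ generations are lucky and that, for all $i\ge i_0$, at least $(i_0+\nu i)/2$ of the next $i$ generations are lucky. The lucky generations stochastically dominate independent trials with success probability $\nu$. By the strong law of large numbers, such trials have a positive probability $p_1$ of giving at least $\nu i/2$ successes among the first $i$, for every $i$. Thus $V$ has conditional probability at least $\nu^{i_0}p_1$.

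We claim that on $V$, we have $\|g(x_{t+i}^*)\|\ge\epsilon'/2$ for all $i\le J$. Assume this for all smaller $i$. Then no contraction has occurred since time $t$, and each lucky generation has lowered the value by at least $\zeta\epsilon'\Delta/4$. If $i\le i_0$, the leader has moved only by mutations, so it is within $r$ of $x_t^*$ and the claim follows. For $i\ge i_0$, the definition of $V$ gives

$$F_{t+i}\le F_t-\frac{\zeta\epsilon'\Delta}8(i_0+\nu i)<F_t-H\Delta-\frac{\zeta\nu\epsilon'}8\,i\Delta. \tag{7}$$

By (6), $x_{t+i}^*$ is within $i\sigma\Delta\le r$ of some $y\in R(X_t)$. Suppose that $\|g(y)\|<\eta\epsilon'$. Then the gradient norm is at most $3\eta\epsilon'$ on the segment joining these two points, so

$$F_{t+i}\ge f(y)-3\eta\epsilon'\,i\sigma\Delta\ge F_t-H\Delta-\frac{\zeta\nu\epsilon'}8\,i\Delta.$$

This contradicts (7). Hence $\|g(y)\|\ge\epsilon'$, and $\|g(x_{t+i}^*)\|\ge\epsilon'-\epsilon_0\ge\epsilon'/2$. This proves the claim.

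Taking $i=J$ in (7) shows that on $V$ the value falls by at least $\zeta\nu\epsilon_0r/(16\sigma)$. Let $\mathcal F_t$ denote the history up to time $t$. At every time under consideration,

$$F_t-\mathbf E[F_\infty\mid\mathcal F_t]\ge\nu^{i_0}p_1\,\frac{\zeta\nu\epsilon_0r}{16\sigma}.$$

The right side is a positive constant. The left side tends to zero almost surely, by the martingale convergence theorem [5]. So there are only finitely many such times. ∎

**Proof of Theorem 3.** (a) With no cut, $R(X_t)$ is the population itself, so $D_t=0$. Lemma 5 gives the result.

(b) Let $G>0$ bound $\|g\|$ within distance one of $L$. Let $y_v$ minimize $f$ over $R(X_v)$, and note that $y_v\in L$. Fix an integer $I\ge1$ and take $t\ge I$.

By fairness and Lemma 1(a), with probability at least $1-(1-\nu)^I$ some generation $v\in[t-I,t)$ produces a mutation of $y_v$. Suppose that this happens and that $I\sigma\Delta_{t-I}\le1$. Then $F_t\le f(y_v)+G\sigma\Delta_v$. By (6), we also have $f(y_t)\ge f(y_v)-GI\sigma\Delta_v$. Since $\Delta_v\le\theta^{-I}\Delta_t$, it follows that $D_t\le2GI\sigma\theta^{-I}$.

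Lemma 1(c) and Lemma 5, applied with this bound as $H$, now give

$$\limsup_{t\to\infty}P\big(\|g(x_t^*)\|\ge\epsilon\big)\le(1-\nu)^I.$$

Let $I\to\infty$.

(c) We use the Łojasiewicz inequality [10], a standard tool for descent methods [1]. If $f$ is analytic, then each point $y$ has a neighborhood on which $|f(x)-f(y)|\le C\|g(x)\|^{\beta}$, for some $C$ and some $\beta>1$.

Fix a run with $\Delta_t\to0$. Its leaders approach the compact set $L\cap\{f=F_\infty\}$, which is covered by finitely many such neighborhoods of its own points. At a contraction no offset improves, and $g$ is Lipschitz near $L$, so $\|g(x_t^*)\|=O(\Delta_t)$. Thus $F_t-F_\infty=o(\Delta_t)$ along the contractions. The same holds along all generations, because $F_t$ does not increase and $\Delta_t$ is $\theta$ times the step length at the preceding contraction.

Suppose that $\|g(x_t^*)\|\ge\epsilon$ infinitely often. By the conditional Borel–Cantelli lemma [5], almost surely infinitely many of those generations are lucky. By (5), all but finitely many of these have $F_t-F_\infty\ge\zeta\epsilon\Delta_t/2$. This is a contradiction. ∎

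## 6 Discussion

Hart's analysis treats the offspring of crossover as extra trial points, which cannot harm (1). They can harm the stronger guarantees that mutation alone provides. For the EPSAs in Figure 1 as a class, "infinitely many nearly stationary generations" can be improved to "order $\log T$ of the first $T$", and essentially no further. The example also limits Hart's bound constrained theorem. In a sufficiently large box, no bound is ever active on $E$, and $\bar x$ is not a Karush-Kuhn-Tucker point.

The results bear on which point an EPSA should report. In the example, the best point at a large fixed time has gradient norm near one with high probability. In contrast, for every EPSA in Figure 1, the gradient at the leader of the most recent contraction tends to zero almost surely, by (5) and Lemma 1.

Three questions remain open.

- The function in Theorem 1 is fitted to the parameters and the initial population, and the donors rest on a plateau. It limits what can be proved but does not describe typical performance. We do not know whether the same behavior can occur for an open set of initial populations.
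- With one cut and fair selection, we prove only convergence in probability. We have not determined whether almost sure convergence can fail.
- Theorems 2 and 3 are proved for unconstrained problems and for step lengths that never expand. We have not extended them to the rest of Hart's class.

## References

[1] P.-A. Absil, R. Mahony, and B. Andrews. Convergence of the iterates of descent methods for analytic cost functions. *SIAM J. Optimization*, 16(2):531–547, 2005.

[2] C. Audet. Convergence results for generalized pattern search algorithms are tight. *Optimization and Engineering*, 5(2):101–122, 2004.

[3] L. M. Clevenger and W. E. Hart. Convergence examples of a filter-based evolutionary algorithm. In *Proc. GECCO 2004*, LNCS 3102. Springer, 2004.

[4] K. A. De Jong. *An Analysis of the Behavior of a Class of Genetic Adaptive Systems*. PhD thesis, University of Michigan, 1975.

[5] R. Durrett. *Probability: Theory and Examples*. Cambridge University Press, fifth edition, 2019.

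[6] S. Gratton, C. W. Royer, L. N. Vicente, and Z. Zhang. Direct search based on probabilistic descent. *SIAM J. Optimization*, 25(3):1515–1541, 2015.

[7] G. R. Harik. Finding multimodal solutions using restricted tournament selection. In *Proc. Sixth Intl. Conf. on Genetic Algorithms*, 1995.

[8] W. E. Hart. A convergence analysis of unconstrained and bound constrained evolutionary pattern search. *Evolutionary Computation*, 9(1):1–23, 2001. Numbering follows the manuscript of March 31, 1999.

[9] C. Huang and Z. Zhang. Non-convergence analysis of probabilistic direct search. arXiv:2606.01320, 2026.

[10] S. Łojasiewicz. *Ensembles semi-analytiques*. IHES lecture notes, 1965.

[11] J. N. Richter, A. Wright, and J. Paxton. Ignoble trails: where crossover is provably harmful. In *Parallel Problem Solving from Nature X*. Springer, 2008.

[12] G. Rudolph. Self-adaptive mutations may lead to premature convergence. *IEEE Trans. Evolutionary Computation*, 5(4):410–414, 2001.

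[13] R. Thomsen. Multimodal optimization using crowding-based differential evolution. In *Proc. Congress on Evolutionary Computation*, 2004.

[14] V. Torczon. On the convergence of pattern search algorithms. *SIAM J. Optimization*, 7(1):1–25, 1997.
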